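\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\PiM}{\Pi_{\mathrm M}}
\newcommand{\Pisw}{\Pi_{\mathrm{sw}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\hel}{hel}
\DeclareMathOperator{\score}{score}

\begin{document}
\title{\bf One Bit of Memory Saves a Factor of $S$ in\\ Reinforcement Learning with Quantile Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
How much data does it take to match the $\tau$-quantile of the best Markov policy in an unknown Markov decision process? We show that the answer depends on whether the learner's own policy must be Markov. With $S$ states, $A$ actions, horizon $H\ge4\log_2S$ and tolerance $\eps$ in the quantile level, a learner that plays Markov policies fails in $\widetilde\Theta(\tau(1-\tau)S^2AH/\eps^2)$ episodes in the minimax sense. The lower bound loses no logarithm and holds under a quantile margin of order $\tau(1-\tau)$. We then develop \textsc{Switch--QRL}, whose policies carry a single bit of memory within an episode. After a polynomial burn-in, its number of failures is linear in $S$. After a longer burn-in, also independent of $\eps$, that number is $\widetilde{\mathcal O}(\tau(1-\tau)SAH/\eps^2)$, which unlimited memory cannot improve.
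\end{abstract}

\section{Introduction}
In reinforcement learning (RL) with a quantile objective, the agent maximizes the total reward that it can secure with a prescribed probability. Alipour-Vaezi, Zhong, Tsui and Khodadadian \cite{source} formulate this problem over Markov policies, which choose an action from the current stage and state. Their algorithm, \textsc{UCB--QRL}, plans optimistically over confidence balls of radius at least of order $\sqrt{S/n}$ after $n$ visits. It therefore pays for estimating whole transition distributions, which have about $S^2AH$ parameters in total.

For expected reward this payment is avoidable. Each transition distribution has to be estimated accurately in only one direction, that of the optimal value function, and the resulting sample complexity is linear in $S$ \cite{azar}. We ask whether the same saving is possible for the best Markov policy under a quantile objective.

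It is impossible if the learner must itself play Markov policies. The best Markov continuation depends on how the agent arrived, so there is no single direction to estimate. However, one bit of memory restores the saving at high accuracy. The reason is a dichotomy. If a candidate Markov policy can be noticeably improved by remembering one event, the improvement pays for the estimation error. If it cannot, its continuation values are nearly determined by a distribution on the real line, and such value vectors form a statistically small class.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A one-bit algorithm.} \textsc{Switch--QRL} matches the best Markov policy in every tabular Markov decision process (MDP), at a leading cost linear in $S$ (Theorem~\ref{thm:bit}). In its simpler mode, it follows one Markov policy and changes to another if one designated transition occurs.
\item \textbf{The minimax cost without memory.} We prove upper and lower bounds for Markov learners that agree in $S,A,H,\eps$ and $\tau$ up to logarithms (Theorems~\ref{thm:markov} and~\ref{thm:lower}). The lower bound holds even if arbitrary policies are used to collect the data.
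\end{enumerate}

\section{Related Work}
\subsection{Risk-Sensitive MDPs}
Quantile-optimal control generally benefits from memory. Exact dynamic programs track either the accumulated reward \cite{gilbert} or a running quantile level \cite{li}. That benefit concerns the attainable value in a known model. Here the benchmark stays fixed, and memory changes the amount of data needed to reach it.

Online quantile learning is studied in \cite{source} and, for history-dependent policies, in \cite{buffered}. For conditional value-at-risk, Wang, Kallus and Sun \cite{wang} and Chen \cite{chen} obtain leading regret terms proportional to $\sqrt S$ with policies that track a real-valued budget. Ch\'avez and Li \cite{chavez} give sample bounds linear in $S$ for a class of static risk measures. We use the budget representation in our analysis, but our policies do not store a budget.

\subsection{Optimism and Lower Bounds}
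Our upper bounds use the variance analysis of \cite{azar}, including its device of separating a fixed value vector from a small remainder. A self-bounding variance argument related to Lemma~\ref{lem:episode} appears in \cite{chen}. We also use Dudley's chaining method. The new step is to derive a small class of reference vectors from the absence of one-bit improvements.

Quadratic dependence on $S$ is known for reward-free exploration \cite{jin}, where the learner must serve every reward function. Our lower bound has one known reward function. We take the waiting state and action tree from \cite{domingues}. We combine them with a gadget that turns Markov policy optimization into a signed maximum-cut problem, and we hide a planted cut using information percolation \cite{ekps,pw}. Statistical advantages of predicting from outside the benchmark class are also known in supervised learning \cite{daniely}.

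\section{Preliminaries}
An MDP has $S$ states, $A$ actions, stages $h=0,\dots,H-1$, a start state $\bar s$, known rewards $r_h(s,a)\in[0,1]$ and an unknown kernel $P^\star_h(\cdot\mid s,a)$. Let $\PP^{\pi,P}$ be the trajectory law under policy $\pi$ and kernel $P$, and let $G=\sum_h r_h(S_h,A_h)$. The quantile value is $V_q^{\pi,P}=\inf\{x:\PP^{\pi,P}(G\le x)\ge q\}$. Since $G$ has finite support,
\begin{equation}\label{eq:dual}
V_q^{\pi,P}\ge x\quad\Longleftrightarrow\quad \PP^{\pi,P}(G<x)<q .
\end{equation}

Let $\PiM$ be the class of deterministic Markov policies $A_h=\pi_h(S_h)$. The benchmark is
\[
V^\star_q=\max_{\pi\in\PiM}V_q^{\pi,P^\star}.
\]
A \emph{one-bit policy} chooses its action and its next bit as functions of the stage, the state and its current bit. These restrictions concern behavior within an episode. The learner may store all its data between episodes.

Fix $\tau\in(0,1)$, put $v=\tau(1-\tau)$, and let $0<\eps\le v/2$. A learner plays $\pi^0,\dots,\pi^{T-1}$. As in quantile bandits \cite{szorenyi}, we measure accuracy in the quantile level. Episode $t$ is a \emph{mistake} if
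\[
V_\tau^{\pi^t,P^\star}<V^\star_{\tau-\eps},
\]
and $M_\eps(T)$ is the number of mistakes. The quantile regret is $\Reg_\tau(T)=\sum_t(V^\star_\tau-V_\tau^{\pi^t,P^\star})_+$, which for Markov learners is the regret of \cite{source}.

An MDP has an \emph{$\eps$-plateau} if $V^\star_{\tau-\eps}=V^\star_\tau$. In that case $\Reg_\tau(T)\le H M_\eps(T)$. By \eqref{eq:dual}, every MDP has an $\eps$-plateau for all small enough $\eps$. An MDP has \emph{margin $\kappa$} if, after every $(h,s,a)$ and under every $\pi\in\PiM$, each atom of the remaining return has mass at least $\kappa$. This is Assumption~1 of \cite{source}.

For a distribution $p$ and a vector $g$ on the states, $pg$ and $\sigma_p(g)$ denote the mean and standard deviation of $g$. We write $\hel(p,q)=\|\sqrt p-\sqrt q\|_2$. The symbol $\lesssim$ hides absolute constants only. For a confidence level $\delta\in(0,1)$, put
\[
\ell=\log\frac{8SAH\log_2(2T)}{v\delta}.
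\]

\section{Finite Horizon Switch--QRL}
The algorithm has a \emph{short} mode and a \emph{long} mode, which differ in the event that the bit records.

\begin{definition}[Switching policy]
The context at stage $h$ is $C_h=S_h$ in the short mode and $C_h=(S_0,\dots,S_h)$ in the long mode. A trigger at stage $h$ is an event $\omega=\{C_h=c,\ S_{h+1}=s'\}$. For $\pi,\pi'\in\PiM$, the policy $\pi[\omega,\pi']$ follows $\pi$, except that it follows $\pi'$ from stage $h+1$ on if $\omega$ occurs. The class of these policies is $\Pisw$.
\end{definition}

A switching policy needs one bit. The bit starts at $1$ and is cleared when a state disagrees with the trigger. The number of triggers at each stage is at most $K$, where $K=S^2$ in the short mode and $K=S^H$ in the long mode.

Let $\mathcal R$ be the set of all partial sums $\sum_{j<h}r_j(s_j,a_j)$ with $0\le h\le H$, and let $R=|\mathcal R|$.

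\begin{definition}[Markov envelope]
For $\pi\in\PiM$, let $W_h^{\pi,P}(s,b)$ be the probability that the reward collected from state $s$ at stage $h$ onward is less than $b$. In particular $W_H^{\pi,P}(s,b)=\one\{b>0\}$. For a distribution $\nu$ of budgets $b$, define
\[
f^P_{h,\nu}(s)=\min_{\pi\in\PiM}\int W_h^{\pi,P}(s,b)\,\nu(db).
\]
The class $\mathcal F_h^P$ consists of these vectors, with $\nu$ ranging over distributions on $\mathcal R-\mathcal R$ in the short mode and over point masses in the long mode.
\end{definition}

Set
\[
\rho=\sqrt{\frac vH},\qquad \eta=\frac{v}{SHK},\qquad
D=\begin{cases}\ell+\rho^{-1}\log(2R)&\text{short mode},\\ \ell&\text{long mode}.\end{cases}
\]
Let $N_h^t(s,a)$ count visits before episode $t$. When it is positive, let $n$ be the largest power of two not exceeding it, and let $\hat p$ be the empirical distribution of the first $n$ observed successors. The confidence set $\mathcal C^t$ consists of the kernels $P$ for which every visited row $p=P_h(\cdot\mid s,a)$ satisfies
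\begin{align}
\hel(p,\hat p)^2&\le 2(S+\ell)/n,\label{eq:ball}\\
|(p-\hat p)f|&\le C_0\Bigl[(\sigma_p(f)+\rho)\sqrt{D/n}+D/n\Bigr]\qquad\text{for all }f\in\mathcal F^P_{h+1}.\label{eq:env}
\end{align}
Here $C_0$ is the absolute constant of Lemma~\ref{lem:conf}. Each candidate kernel is tested on its own envelopes. The set contains the empirical kernel, so it is nonempty.

\begin{algorithm}[H]
\caption{\textsc{Switch--QRL}}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tau,\eps,\delta,T$ and the mode
\For{$t=0,\dots,T-1$}
\State Choose $(\bar\pi^t,P^t)\in\PiM\times\mathcal C^t$ maximizing $V_{\tau-\eps}^{\pi,P}$, and let $x^t\in\mathcal R$ be the maximum
\If{some $\pi\in\Pisw$ and $P\in\mathcal C^t$ have $\TV(\PP^{\pi,P},\PP^{\pi,P^t})>\eta$}
\State \textit{Exploratory episode:} play this $\pi$
\ElsIf{some $\pi\in\Pisw$ has $\PP^{\pi,P^t}(G<x^t)<\tau-\eta$}
\State \textit{Certified episode:} play this $\pi$
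\Else
\State \textit{Optimistic episode:} play $\bar\pi^t$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[One bit of memory]\label{thm:bit}
In every MDP, with probability at least $1-\delta$, \textsc{Switch--QRL} satisfies
\begin{align*}
M_\eps(T)&\lesssim \bigl(v\ell+\sqrt{vH}\log(2R)\bigr)\frac{SAH\ell}{\eps^2}+\frac{S^8AH^3\ell^2}{v^2}&&\text{in the short mode},\\
M_\eps(T)&\lesssim \frac{vSAH\ell^2}{\eps^2}+\frac{S^{2H+4}AH^3\ell^2}{v^2}&&\text{in the long mode}.
\end{align*}
\end{theorem}

Since $R\le(H+1)(SA)^H$, the leading term in the short mode is $\widetilde{\mathcal O}(SAH^{5/2}/\eps^2)$ for arbitrary rewards. It is $\widetilde{\mathcal O}(SAH^{3/2}/\eps^2)$ for rewards on a uniform grid of polynomial size.

\begin{theorem}[No memory]\label{thm:markov}
In every MDP, with probability at least $1-\delta$, the learner that always plays $\bar\pi^t$ satisfies
\[
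M_\eps(T)\lesssim \frac{vSAH(S+\ell)\ell}{\eps^2}.
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c_0>0$ and $S_{\min}$ with the following property. Let $S\ge S_{\min}$, $A\ge2$, $H\ge4\log_2S$, $\tau\in(0,1)$ and $0<\eps\le c_0v$.
\begin{enumerate}
\item[(a)] There is a prior on MDPs with common rewards, each with an $\eps$-plateau and margin $v/10^4$, such that the following holds. If a learner observes at most $c_0vS^2AH/\eps^2$ episodes under arbitrary policies and then outputs a possibly randomized Markov policy $\pi$, then $V_\tau^{\pi,P^\star}\le V_\tau^\star-c_0H$ with probability at least $0.9$.
\item[(b)] If the output may be any policy, the same statement holds with $c_0vSAH/\eps^2$ episodes.
\end{enumerate}
\end{theorem}

Part (b) is the standard bound of \cite{domingues} in our setting, and is included for comparison. Applying part (a) to each $\pi^t$ shows that every Markov learner has, on some MDP in the support of the prior,
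\begin{equation}\label{eq:reglower}
H\,\E M_\eps(T)\ \ge\ \E\Reg_\tau(T)\ \gtrsim\ H\min\Bigl\{T,\frac{vS^2AH}{\eps^2}\Bigr\}.
\end{equation}
Theorem~\ref{thm:markov} matches this up to logarithms. Thus \eqref{eq:reglower} also gives the minimax quantile regret of Markov learners on MDPs with an $\eps$-plateau.

\section{Discussion and Conclusion}
In the range of Theorem~\ref{thm:lower}, for small enough $\eps$ and $T\ge vS^2AH/\eps^2$, the minimax number of mistakes is as follows, up to logarithms.
\begin{center}
\begin{tabular}{lccc}
Memory within an episode & none & one bit & unlimited\\ \hline
Mistakes against the best Markov policy & $vS^2AH/\eps^2$ & $vSAH/\eps^2$ & $vSAH/\eps^2$
\end{tabular}
\end{center}
The separation is already present at polynomial accuracy. For fixed $\tau$, $H=\lceil4\log_2S\rceil$ and $\eps\le S^{-4}$, the short mode makes $\widetilde{\mathcal O}(SA/\eps^2)$ mistakes on every MDP. Every Markov learner makes $\Omega(S^2A/\eps^2)$ on some MDP.

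\subsection{Computational Aspects}
Our results are statistical. As in \cite{source}, the algorithm optimizes jointly over Markov policies and models, and we make no claim about running time. The policy deployed in each episode is simple: it consists of two action tables and one trigger.

\subsection{Comparison with the Prior Work}
The upper bound in \cite{buffered} is stated as $\widetilde{\mathcal O}(e^{\tau/\rho_\tau}+H^2\sqrt{SAT})$, where $\rho_\tau$ is a plateau width. It concerns the stronger history-dependent benchmark, so it is not directly comparable with ours. The lower bound there, $\Omega((H/\rho_\tau)\sqrt{AT})$, does not grow with $S$ and does not distinguish policy classes.

Theorem~1 of \cite{source}, in the November 2025 version, states an $\widetilde{\mathcal O}(\sqrt T)$ bound under the margin assumption alone. Taking $\eps$ of order $T^{-1/2}$ in \eqref{eq:reglower} shows that a further condition is needed. The issue lies in its quantile sensitivity lemma. Two laws on $\{0,1\}$ with masses $1/2$ and $1/2-\eps$ at zero have large atoms and Wasserstein distance $\eps$, yet their medians differ by $1$. Our proofs use neither statement.

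\subsection{Assumption Discussion}
The upper bounds on mistakes need neither a margin nor a plateau. Converting them into regret bounds requires an input $\eps$ for which the MDP has an $\eps$-plateau.

Some horizon condition is necessary in Theorem~\ref{thm:lower}(a). Under uniformly random actions, an episode agrees with a given $\pi\in\PiM$ with probability $A^{-H}$, and it then has law $\PP^{\pi,P^\star}$. The Dvoretzky--Kiefer--Wolfowitz inequality and a union bound over $\PiM$ show that $\mathcal O(A^HSH\log A/\eps^2)$ episodes suffice at constant confidence. This is linear in $S$ for fixed $A$ and $H$.

One question remains open. The short mode has polynomial burn-in but loses factors in $H$ and $v$, while the long mode has the optimal leading term but exponential burn-in. We do not know whether one bit can achieve both at once.

\section{Appendix}
\subsection{Proofs of Theorems~\ref{thm:bit} and~\ref{thm:markov}}
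Let $\E_t$ be expectation over the trajectory of episode $t$, given the past and $\pi^t$. For $\Lambda\ge\ell$ and $\alpha\in(0,1]$, define
\[
\lambda_h(\Lambda)=\min\Bigl\{1,\frac{\Lambda}{N_h^t(S_h,A_h)}\Bigr\},\qquad
\psi_\alpha(\lambda)=\min\Bigl\{\sqrt\lambda,\frac\lambda\alpha\Bigr\},\qquad
U_t(\Lambda,\alpha)=\E_t\sum_h\psi_\alpha(\lambda_h(\Lambda)),
\]
with $\lambda_h=1$ at unvisited rows. Checking the two branches of $\psi_\alpha$ gives
\begin{equation}\label{eq:amgm}
\sigma\sqrt\lambda+\lambda\le\alpha\sigma^2+3\psi_\alpha(\lambda)\qquad(0\le\sigma\le2,\ 0\le\lambda\le1).
\end{equation}
We also use the elementary implication
\begin{equation}\label{eq:solve}
y\lesssim z\log(e+y)\ \text{ and }\ z\ge2\quad\Longrightarrow\quad\log(e+y)\lesssim\log z .
\end{equation}

We work on the event of Lemma~\ref{lem:conf} and on the events of at most four applications of Lemma~\ref{lem:count}. Their intersection has probability at least $1-\delta$. On it, $P^\star\in\mathcal C^t$, and hence $x^t\ge V^\star_{\tau-\eps}$ for all $t$. Put $\alpha=c_1\eps/v$, where $c_1\le1$ is a sufficiently small absolute constant.

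\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $I$ be the set of episodes in which $\bar\pi^t$ is played and is a mistake. For $t\in I$, let $w$ and $w^\star$ be the probabilities of $\{G<x^t\}$ under $(\bar\pi^t,P^t)$ and $(\bar\pi^t,P^\star)$. By \eqref{eq:dual},
\begin{equation}\label{eq:gap}
w<\tau-\eps,\qquad w^\star\ge\tau .
\end{equation}
Thus $\Delta=w^\star-w>\eps$ and $w(1-w)\le v+\Delta$. Lemma~\ref{lem:episode} gives $\Delta\lesssim\alpha(v+\Delta)+U_t(S+\ell,\alpha)$. For small $c_1$, this implies $\eps\lesssim U_t(S+\ell,\alpha)$. By Lemma~\ref{lem:count},
\[
\eps|I|\lesssim SAH\,\frac{S+\ell}{\alpha}\log(e+\alpha^2|I|).
\]
Apply \eqref{eq:solve} with $y=\alpha^2|I|$ and $z=SAH(S+\ell)/v$. The logarithm is then $\lesssim\ell$, and so $|I|\lesssim vSAH(S+\ell)\ell/\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
Both bounds follow from
\begin{equation}\label{eq:master}
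M_\eps(T)\lesssim\frac{vSAHD\ell}{\eps^2}+\frac{SAH(S+\ell)\ell}{\eta^2},
\end{equation}
which we prove by treating each type of episode.

\emph{Step 1: exploratory episodes.} By the triangle inequality, some kernel in $\mathcal C^t$ gives $\pi^t$ a trajectory law at total variation distance more than $\eta/2$ from the true one. Lemma~\ref{lem:episode} yields $\eta\lesssim U_t(S+\ell,c_1\eta)$. Lemma~\ref{lem:count} and \eqref{eq:solve} then bound the number of exploratory episodes by the second term of \eqref{eq:master}.

\emph{Step 2: certified episodes.} In every episode that is not exploratory,
\begin{equation}\label{eq:tv}
\TV(\PP^{\pi,P^t},\PP^{\pi,P^\star})\le\eta\qquad\text{for all }\pi\in\Pisw .
\end{equation}
A certified policy therefore has $\PP^{\pi,P^\star}(G<x^t)<\tau$. By \eqref{eq:dual}, it is not a mistake.

It remains to bound the set $I$ of optimistic mistakes. The proof of Theorem~\ref{thm:markov} applies to this set. If $S\alpha>1$, then $\eps>v/S$, and that bound is absorbed by the second term of \eqref{eq:master}. So assume $S\alpha\le1$. Fix $t\in I$, and write $(\pi,P,x)=(\bar\pi^t,P^t,x^t)$.

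\emph{Step 3: continuation values are close to envelopes.} Let $b_{h+1}=x-\sum_{j\le h}r_j(S_j,A_j)$. For a stage-$h$ context $c$ of positive true probability, let $\nu_c$ be the law of $b_{h+1}$ given $C_h=c$ under $(\pi,P^\star)$. It is supported on $\mathcal R-\mathcal R$, and it is a point mass in the long mode. For $\pi'\in\PiM$ and a kernel $Q$, set
\[
g_c^{\pi',Q}(s')=\int W_{h+1}^{\pi',Q}(s',b)\,\nu_c(db).
\]
We compare the four vectors
\[
g=g_c^{\pi,P},\qquad g^\star=g_c^{\pi,P^\star},\qquad
f=f^P_{h+1,\nu_c}\in\mathcal F^P_{h+1},\qquad f^\star=f^{P^\star}_{h+1,\nu_c}\in\mathcal F^{P^\star}_{h+1}.
\]

Let $\omega=\{C_h=c,S_{h+1}=s'\}$ and $m_\omega=\PP^{\pi,P^\star}(\omega)$, and define
\[
J(\pi')=\PP^{\pi[\omega,\pi'],P}(\omega,\ G<x)=\E^{\pi,P}\bigl[\one_\omega\, W^{\pi',P}_{h+1}(s',b_{h+1})\bigr].
\]
Given $C_h$, the state $S_{h+1}$ is independent of $b_{h+1}$. Applying \eqref{eq:tv} to each of the two expressions for $J(\pi')$ therefore gives
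\begin{equation}\label{eq:J}
|J(\pi')-m_\omega g_c^{\pi',P^\star}(s')|\le\eta,\qquad
|J(\pi')-m_\omega g_c^{\pi',P}(s')|\le\eta .
\end{equation}
The policies $\pi$ and $\pi[\omega,\pi']$ agree outside $\omega$, and no policy was certified. Hence
\[
J(\pi)-J(\pi')=\PP^{\pi,P}(G<x)-\PP^{\pi[\omega,\pi'],P}(G<x)<\tau-(\tau-\eta)=\eta .
\]
Combine this with \eqref{eq:J} and minimize over $\pi'$. At the coordinate $s'$ we obtain
\[
m_\omega|g-f|\le3\eta,\qquad m_\omega|g-g^\star|\le2\eta,\qquad m_\omega|f-f^\star|\le2\eta .
\]

From now on, evaluate these vectors at the random context $C_h$. Write $p^\star=P^\star_h(\cdot\mid S_h,A_h)$ and $\sigma=\sigma_{p^\star}$. If $u$ is the difference of any two of the four vectors, then $\sigma(u)^2\le p^\star|u|$. Summing over triggers and stages gives
\begin{equation}\label{eq:small}
\E_t\sum_h\sigma(u)^2\le7HK\eta=7v/S .
\end{equation}

\emph{Step 4: total variance.} Under $(\pi,P^\star)$, the process $W_h^{\pi,P^\star}(S_h,b_h)$, with $b_0=x$, is the Doob martingale of $\one\{G<x\}$. Its conditional variances have expected sum $w^\star(1-w^\star)$. By \eqref{eq:gap} and \eqref{eq:tv}, $w^\star\in[\tau,\tau+\eta]$, so this sum is at most $2v$. Averaging over budgets can only reduce the variance, by convexity. Thus $\E_t\sum_h\sigma(g^\star)^2\le2v$. Together with \eqref{eq:small} and $H\rho^2=v$, this gives
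\begin{equation}\label{eq:var}
\E_t\sum_h\bigl(\sigma(f)+\sigma(f^\star)+\rho\bigr)^2\lesssim v .
\end{equation}

\emph{Step 5: optimistic mistakes.} Write $p=P_h(\cdot\mid S_h,A_h)$. Telescoping $W_h^{\pi,P}(S_h,b_h)$ and conditioning on $C_h$ gives
\[
\eps<w^\star-w=\E_t\sum_h(p^\star-p)W_{h+1}^{\pi,P}(\cdot,b_{h+1})=\E_t\sum_h(p^\star-p)g .
\]
At a visited row, decompose
\[
(p^\star-p)g=(p^\star-\hat p)f^\star+(\hat p-p)f+(p^\star-\hat p)(g-f^\star)+(\hat p-p)(g-f).
\]
Put $\lambda=\lambda_h(S+\ell)$ and $\lambda'=\lambda_h(D)$. By \eqref{eq:ball}, the Hellinger distances among $p,\hat p,p^\star$ are $\lesssim\sqrt\lambda$. Bound the first two terms by \eqref{eq:env} and the last two by Lemma~\ref{lem:hel}. The same lemma replaces every standard deviation by $\sigma$, at an additive cost $\lesssim\sqrt\lambda$. Using $\sqrt{\lambda\lambda'}\le\lambda+\lambda'$, we obtain
\[
|(p^\star-p)g|\lesssim\bigl(\sigma(f)+\sigma(f^\star)+\rho\bigr)\sqrt{\lambda'}+\lambda'
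+\bigl(\sigma(g-f)+\sigma(g-f^\star)\bigr)\sqrt\lambda+\lambda .
\]
This holds trivially if $\lambda=1$ or $\lambda'=1$, and in particular at unvisited rows.

Apply \eqref{eq:amgm} with parameter $\alpha$ to the terms in $\lambda'$, and with parameter $S\alpha$ to the terms in $\lambda$. By \eqref{eq:small} and \eqref{eq:var},
\[
\eps\lesssim\alpha v+U_t(D,\alpha)+U_t(S+\ell,S\alpha).
\]
The term $\alpha v=c_1\eps$ is absorbed on the left. Since $(S+\ell)/S\le2D$, Lemma~\ref{lem:count} gives
\[
\eps|I|\lesssim SAH\,\frac D\alpha\log(e+S^2\alpha^2|I|).
\]
Apply \eqref{eq:solve} with $y=S^2\alpha^2|I|$ and $z=S^3AHD/v$. As $R\le(H+1)(SA)^H$, we have $\log z\lesssim\ell$. Hence $|I|\lesssim vSAHD\ell/\eps^2$, which proves \eqref{eq:master}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Set
\[
d=256,\qquad m=\Bigl\lfloor\frac S{16d}\Bigr\rfloor,\qquad L=4d+4,\qquad\beta=\frac v4,\qquad\theta=\frac{64d\eps}{\beta}.
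\]
For small $c_0$ we have $\theta\le1/2$. We use the bipartite multigraph of Lemma~\ref{lem:hide}. It has $m$ vertices on each side, and its edges $e=(u,j)\in[m]\times[d]$ are indexed by a left endpoint $u$ and a number $j$. For edge signs $z\in\{\pm1\}^{md}$ and a labeling $\phi$ of the vertices by $\{0,1\}$, define
\[
\score(z,\phi)=\frac1{md}\sum_e z_e\one\{\text{the endpoints of $e$ have different labels}\}.
\]

\emph{Selecting an arm.} The agent waits at $\bar s$ and then enters a deterministic binary tree, reaching its root at a stage of its choice in $\{1,\dots,\lfloor H/4\rfloor\}$. The tree has $k$ leaves, where $k$ is the largest power of two at most $S/4$. An \emph{arm} consists of a leaf, an arrival stage and an action. There are $\Gamma=\lfloor H/4\rfloor kA\gtrsim SAH$ arms, and every episode uses exactly one.

Each arm has its own sign vector $z$. It leads to the following states.
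\begin{itemize}
\item Each \emph{entry state} $(e,i)$, for $i\in\{1,2,3,4\}$, has probability $\beta(1+\theta z_e(-1)^{i+1})/(4md)$.
\item Each \emph{terminal state} $y\in\{0,\dots,2L-1\}$ has probability $\beta/(2L)$. In addition, $y=0$ receives mass $\tau+3\eps-\beta$ and $y=L$ receives mass $1-\tau-3\eps-\beta$.
\end{itemize}
These masses are nonnegative and sum to one. The agent stays in the resulting state until stage $\lfloor H/4\rfloor+\log_2k+1$. All rewards so far are zero.

\emph{Collecting reward.} To \emph{pay $y$ units} means to remain in the current state for $\lfloor H/8\rfloor$ stages, with reward $y/(2L)$ at each. One unit is thus worth $\gtrsim H$. Terminal state $y$ pays $y$ units. From entry state $((u,j),i)$, the episode continues as follows.
\begin{enumerate}
\item Pay $L-4j-i$ units and move to the left vertex $u$.
\item Move to a state $(u,j',\xi)$, with $j'$ uniform in $[d]$. The first action at $u$ gives $\xi=0$. Every other action gives an independent uniform $\xi\in\{\pm1\}$.
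\item Pay $4j'+1+\xi$ units and move to the right endpoint of the edge $(u,j')$.
\item Move to a state $\xi'$, drawn from the action at that vertex in the same way as $\xi$, and pay $1+\xi'$ units.
\end{enumerate}
After the last payment, and at every stage--state pair not described above, the process moves to a zero-reward sink. The construction uses at most $7H/8+3\le H$ stages and $2k+7md+2m+2L+4\le S$ states, when $S_{\min}$ is large.

Measure $G$ in units, so that $G\in\{0,\dots,2L-1\}$. A continuation that passes through an arm gives each of these values mass at least $\beta/(2L)=v/8224$. In any other continuation, each possible path has probability at least $1/(4d)$. So the margin is at least $v/10^4$.

A deterministic Markov policy selects an arm and a labeling $\phi$, where label $0$ means the first action. By Lemma~\ref{lem:gadget},
\begin{equation}\label{eq:short}
\PP(G<L)=(\tau+3\eps-\beta)+\frac\beta2+\beta\Bigl(\frac12-\frac{\theta}{4d}\score(z,\phi)\Bigr)=\tau+3\eps-16\eps\score(z,\phi).
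\end{equation}

\emph{The prior.} Let $\mu_0,\mu_1$ and $n$ be as in Lemma~\ref{lem:hide}, and note that $n\gtrsim vS/\eps^2$. Choose a special arm uniformly. Draw its signs from $\mu_1$, and draw the signs of all other arms independently from $\mu_0$.

By \eqref{eq:short}, some Markov policy using the special arm has $\PP(G<L)\le\tau-3\eps$. Every policy has $\PP(G\le L)\ge1-2\beta\ge\tau$. Thus $V^\star_{\tau-\eps}=V^\star_\tau=L$ units, and the MDP has an $\eps$-plateau.

Under any labeling, an ordinary arm has $\PP(G<L)\ge\tau+\eps$ and the special arm has $\PP(G<L)\ge\tau-13\eps$. A randomized Markov policy is a mixture of deterministic ones, as one sees by drawing all its actions in advance. So if it selects the special arm with probability at most $1/14$, it has $\PP(G<L)\ge\tau$. It then loses at least one unit.

\emph{Finding the special arm.} Compare with an experiment in which the special arm also draws its signs from $\mu_0$. In that experiment, the identity of the special arm is independent of the learner's run. Couple the two experiments by using the same learner randomness and the same outcome streams at ordinary arms. By Lemma~\ref{lem:hide}, the first $n$ outcomes of the special arm can be made to agree with probability at least $0.99$.

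Suppose there are at most $\Gamma n/100$ episodes. In the comparison experiment, Markov's inequality gives two bounds. The special arm is used more than $n$ times with probability at most $0.01$. The probability that the output selects it with probability above $1/14$ is at most $14/\Gamma\le0.01$. Outside these two events and a failure of the coupling, the runs coincide and the output loses a unit. This has probability at least $0.97$. Since $\Gamma n\gtrsim vS^2AH/\eps^2$, part (a) follows.

For part (b), let arms lead only to the terminal states $0$ and $L$. State $0$ has probability $\tau+\eps$ at ordinary arms and $\tau-2\eps$ at the special arm. The margin and plateau conditions hold. The Kullback--Leibler divergence between these two laws is $\lesssim\eps^2/v$, so Pinsker's inequality permits the same coupling with $n$ of order $v/\eps^2$. Any policy that selects the special arm with probability at most $1/14$ has $\PP(G<L)\ge\tau$, and we conclude as before.
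\end{proof}

\subsection{Technical Lemmas}
\begin{lemma}[Change of distribution]\label{lem:hel}
For $g\in[-1,1]^S$ and $\zeta=\hel(p,q)$,
\[
|(q-p)g|\le2\sigma_p(g)\zeta+2\zeta^2,\qquad\sigma_q(g)\le\sigma_p(g)+2\zeta .
\]
\end{lemma}
\begin{proof}
Put $\bar g=g-pg$ and $u=\sqrt q-\sqrt p$, so that $|\bar g|\le2$. Then $(q-p)g=\sum_s(2\sqrt{p_s}\,u_s+u_s^2)\bar g_s$, and Cauchy--Schwarz gives the first bound. For the second, $\sigma_q(g)\le\|\sqrt q\,\bar g\|_2\le\|\sqrt p\,\bar g\|_2+\|u\bar g\|_2$.
\end{proof}

\begin{lemma}[Confidence sets]\label{lem:conf}
For a large enough absolute constant $C_0$, with probability at least $1-\delta/2$ we have $P^\star\in\mathcal C^t$ for all $t<T$.
\end{lemma}
\begin{proof}
Generate the successors of each row in advance as an i.i.d.\ sequence. Fix a row $p$ of $P^\star$ and a power of two $n\le T$. There are at most $SAH\log_2(2T)$ such choices, so it suffices to show that \eqref{eq:ball} or \eqref{eq:env} fails with probability at most $3e^{-\ell}$.

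Agrawal \cite{agrawal} proves that $\E\exp(y\,\mathrm{KL}(\hat p\|p))\le(1-y/n)^{-(S-1)}$ for $0\le y<n$. Take $y=n/2$ and use $\hel^2\le\mathrm{KL}$. Then \eqref{eq:ball} fails with probability at most $e^{-\ell}$.

For a fixed $f\in[0,1]^S$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
|(\hat p-p)f|\le\sigma_p(f)\sqrt{2y/n}+y/n
\end{equation}
except with probability $2e^{-y}$.

\emph{Short mode.} Let $k_j=2^j\lceil1/\rho\rceil$ for $j\ge0$. Given $\nu$, let $\nu_j$ put mass $1/k_j$ on each of its quantiles at levels $1/k_j,2/k_j,\dots,1$. Let $f$ and $f_j$ be the envelopes of $\nu$ and $\nu_j$. Each $W^{\pi,P^\star}_{h+1}(s,\cdot)$ is nondecreasing with values in $[0,1]$. Its integral against $\nu_j$ is thus a Riemann sum of a monotone function, within $1/k_j$ of its integral against $\nu$. Taking minima over $\pi$ gives $\|f-f_j\|_\infty\le1/k_j$. As $\nu$ varies, $f_j$ takes at most $R^{2k_j}$ values.

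Apply \eqref{eq:bern} to every $f_0$, with $y=2k_0\log R+\ell+1\lesssim D$, and note that $\sigma_p(f_0)\le\sigma_p(f)+\rho$. The differences $f_{j+1}-f_j$ have sup norm at most $2/k_j$, and there are at most $R^{6k_j}$ of them. By Hoeffding's inequality, except with probability $2e^{-\ell-j-2}$ they all satisfy
\[
|(\hat p-p)(f_{j+1}-f_j)|\le\frac2{k_j}\sqrt{\frac{2(6k_j\log R+\ell+j+2)}n}.
\]
The sum of these bounds over $j\ge0$ is $\lesssim\rho\sqrt{D/n}$. This proves \eqref{eq:env}, with total failure probability at most $2e^{-\ell}$.

\emph{Long mode.} The envelope of a point mass at $b$ is coordinatewise nondecreasing in $b$. Round its coordinates down to multiples of $\gamma=\rho/\sqrt S$. The rounded vectors form a chain, so there are at most $S/\gamma+1$ of them. Apply \eqref{eq:bern} to all of them, with $y=\ell+\log(S/\gamma+1)\lesssim\ell$. Rounding changes $\sigma_p(f)$ by at most $\rho$. Under \eqref{eq:ball}, it changes $(\hat p-p)f$ by at most $\gamma\|\hat p-p\|_1\le2\gamma\hel(p,\hat p)\lesssim\rho\sqrt{\ell/n}$.
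\end{proof}

\begin{lemma}[Error in one episode]\label{lem:episode}
Let $P,P^\star\in\mathcal C^t$, and let $\pi^t$ be deterministic. Let $w$ and $w^\star$ be the probabilities of a trajectory event under $(\pi^t,P)$ and $(\pi^t,P^\star)$. For every $\alpha>0$ below an absolute constant,
\[
|w^\star-w|\lesssim\alpha\,w(1-w)+U_t(S+\ell,\alpha).
\]
\end{lemma}
\begin{proof}
Let $W_h$ be the probability of the event given $S_0,\dots,S_h$ under $(\pi^t,P)$, defined on all histories by backward recursion. View $W_{h+1}$ as a vector in its last argument, and let $p,p^\star$ be the rows used at stage $h$. Put
\[
e_h=(p^\star-p)W_{h+1}=p^\star W_{h+1}-W_h,\qquad\sigma_h=\sigma_{p^\star}(W_{h+1}),\qquad B=\E_t\sum_h|e_h|.
\]
Telescoping gives $|w^\star-w|\le B$, and also
\[
\E_t\sum_h\sigma_h^2=w^\star-w^2+\E_t\sum_h\bigl[W_h^2-(p^\star W_{h+1})^2\bigr]\le w(1-w)+3B .
\]
By \eqref{eq:ball} and Lemma~\ref{lem:hel}, $|e_h|\lesssim\sigma_h\sqrt{\lambda_h(S+\ell)}+\lambda_h(S+\ell)$. Now \eqref{eq:amgm} gives $B\lesssim\alpha(w(1-w)+3B)+U_t(S+\ell,\alpha)$. For small $\alpha$, the term in $B$ on the right is absorbed.
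\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Fix $\Lambda\ge\ell$ and $\alpha\in(0,1]$. Let $I$ be a random set of episodes such that, for the given $P^\star$, the event $\{t\in I\}$ is determined before episode $t$ is run. With probability at least $1-e^{-\ell}$,
\[
\sum_{t\in I}U_t(\Lambda,\alpha)\lesssim SAH\,\frac\Lambda\alpha\log(e+\alpha^2|I|).
\]
\end{lemma}
\begin{proof}
Let $X_t=\sum_h\psi_\alpha(\lambda_h(\Lambda))\in[0,H]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E_te^{-X_t/H}\le e^{-U_t/(2H)}$. Markov's inequality for the resulting supermartingale gives $\sum_IU_t\le2\sum_IX_t+2H\ell$ with the stated probability.

At the $(j+1)$st visit to a row during episodes of $I$, its count is at least $j$. The row's contribution to $\sum_IX_t$ is therefore at most
\[
1+\sum_{1\le j\le\Lambda/\alpha^2}\sqrt{\frac\Lambda j}+\sum_{\Lambda/\alpha^2<j<|I|}\frac{\Lambda}{\alpha j}\ \lesssim\ \frac\Lambda\alpha\log(e+\alpha^2|I|).
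\]
Sum over the $SAH$ rows.
\end{proof}

\begin{lemma}[The cut gadget]\label{lem:gadget}
In the construction for Theorem~\ref{thm:lower}, suppose an arm with signs $z$ is followed by the labeling $\phi$. Conditionally on reaching an entry state,
\[
\PP(G\ge L)=\frac12+\frac\theta{4d}\score(z,\phi).
\]
\end{lemma}
\begin{proof}
Put $Y=4j'+2+\xi+\xi'\in\{4j',\dots,4j'+4\}$. From entry state $((u,j),i)$, the event $G\ge L$ is $Y\ge4j+i$. Because the policy is Markov, the law of $Y$ depends on the entry state only through $u$. The probability in question is therefore
\[
\frac1{4md}\sum_{u,j,i}\bigl(1+\theta z_{(u,j)}(-1)^{i+1}\bigr)\PP(Y\ge4j+i\mid u).
\]

For the terms without $\theta$, note that $\sum_{j,i}\one\{Y\ge4j+i\}=Y-4$. Both $\xi$ and $\xi'$ have mean zero under every action, so $\E[Y-4\mid u]=2d$. These terms contribute $1/2$.

For the terms with $\theta$,
\[
\sum_{i=1}^4(-1)^{i+1}\one\{Y\ge4j+i\}=\one\{Y\in\{4j+1,4j+3\}\}.
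\]
This event occurs exactly when $j'=j$ and exactly one of $\xi,\xi'$ is nonzero. Its probability is $1/d$ if the endpoints of $(u,j)$ have different labels, and zero otherwise.
\end{proof}

\begin{lemma}[Hiding a cut]\label{lem:hide}
Let $m$ be large enough, and put $n=\lfloor m/(400d\beta\theta^2)\rfloor$. There are a bipartite multigraph of the form above and distributions $\mu_0,\mu_1$ on edge signs with the following properties.
\begin{enumerate}
\item Under $\mu_0$, $\max_\phi\score(z,\phi)\le1/8$ surely. Under $\mu_1$, $\max_\phi\score(z,\phi)\ge3/8$ surely.
\item If an arm draws $z$ once and then produces $n$ outcomes, the laws of these outcomes under $\mu_0$ and $\mu_1$ are within $0.01$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The graph.} Choose the right endpoint of each edge independently and uniformly. Count a pair of parallel edges as a cycle. A cycle of length $2k$ is specified by $k$ distinct left vertices with an ordered pair of distinct edges at each, and it requires $k$ independent coincidences of right endpoints. The expected number of such cycles is at most $(md^2)^km^{-k}=d^{2k}$. We can thus fix a graph with
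\begin{equation}\label{eq:cycles}
\sum_{\text{cycles }C}(20d)^{-|C|}\le\sum_{k\ge1}20^{-2k}=\frac1{399}.
\end{equation}

\emph{The signs.} Let $\mu_0'$ be uniform. By Hoeffding's inequality and a union bound, $\max_\phi\score(z,\phi)>1/8$ has $\mu_0'$-probability at most $4^me^{-md/128}=(4/e^2)^m$.

Under $\mu_1'$, draw a uniform labeling $\phi^\star$, and set $z_e=+1$ exactly when the endpoints of $e$ have different labels. Then $\score(z,\phi^\star)$ is the fraction of such edges. Given the right labels, it is an average of $m$ independent variables in $[0,1]$ with mean $1/2$. It is below $3/8$ with probability at most $e^{-m/32}$.

Obtain $\mu_0$ and $\mu_1$ from $\mu_0'$ and $\mu_1'$ by conditioning on the inequalities in property~1. For large $m$, each distribution changes by at most $0.001$ in total variation. It now suffices to prove property~2 for $\mu_0'$ and $\mu_1'$, with the bound $1/399$.

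\emph{The observations.} Condition on which outcomes are terminal, on their values, and on the edges of the other outcomes. The law of this information does not involve $z$. Let $k_e$ be the number of outcomes on edge $e$. Apart from independent noise, the remaining data on $e$ are $k_e$ independent signs with mean $\theta z_e$. Their laws $Q_+$ and $Q_-$ under $z_e=\pm1$ have Hellinger affinity $(1-\theta^2)^{k_e/2}$. Hence
\[
t_e:=\TV(Q_+,Q_-)\le\sqrt{1-(1-\theta^2)^{k_e}}\le\theta\sqrt{k_e}.
\]

Write $Q_\pm=(1-t_e)Q_0+t_eQ'_\pm$ for suitable distributions $Q_0,Q'_\pm$. The data can then be generated by opening each edge independently with probability $t_e$, and consulting $z$ only on open edges. On any forest, the signs under $\mu_1'$ are independent and uniform, as they are under $\mu_0'$. So the total variation distance is at most the probability that some cycle is open.

The counts are multinomial, so $\E\prod_{e\in C}k_e\le(n\beta/(md))^{|C|}$. By Jensen's inequality and the choice of $n$, the cycle $C$ is open with probability at most
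\[
\Bigl(\theta\sqrt{\frac{n\beta}{md}}\Bigr)^{|C|}\le(20d)^{-|C|}.
\]
Summing over cycles and using \eqref{eq:cycles} finishes the proof.
\end{proof}
\end{document}
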